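# A moment proof of the Arfi–Lecoutre theorems on drift estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a stationary diffusion with bounded Lipschitz coefficients, and under a condition linking the bandwidth to the strong mixing coefficients, Arfi and Lecoutre showed that the kernel estimate of the discretized drift is strongly consistent. The convergence holds pointwise where the density is positive, and uniformly on compact subsets of that set if the kernel is Lipschitz. We prove this, under their hypotheses, by expanding one even moment. No exponential inequality, truncation or covering is used. The same moment bound serves for their rate of convergence and for their corollary on a vanishing sampling step.

**Keywords:** drift, strong mixing, kernel estimate, moment method.

## 1. Introduction

Let $(X_t)$ be a stationary solution of
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad t\ge0,$$
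with marginal density $f$, and put $E=\{f>0\}$. The process is observed at the times $0,\Delta,\dots,n\Delta$. Write $Y_i=X_{(i+1)\Delta}-X_{i\Delta}$, and let $X^x$ denote the solution started at $x$. The discretized drift is
$$b_\Delta(x)=\mathbb E(Y_0\mid X_0=x)=\mathbb EX^x_\Delta-x.$$
It is estimated by $b_{\Delta,n}=g_n/f_n$ (taken to be $0$ where $f_n=0$), with
$$f_n(x)=\frac1{nh_n}\sum_{i=0}^{n-1}K\Big(\frac{X_{i\Delta}-x}{h_n}\Big),\qquad g_n(x)=\frac1{nh_n}\sum_{i=0}^{n-1}K\Big(\frac{X_{i\Delta}-x}{h_n}\Big)Y_i.$$
Here $0<h_n\to0$, and $K$ is a probability density of bounded variation.

Pham [11] obtained convergence in quadratic mean for a kernel estimate of this kind, and Arfi and Lecoutre [1] proved almost sure convergence under strong mixing. They treat the drift and noise parts of $g_n$ separately, truncate the noise, and apply Carbon's exponential inequality [2] to each bounded part. For uniformity they add a covering argument and a theorem on $f_n$ from [6]. Later general results on kernel averages rely on similar tools: truncation and the Liebscher–Rio exponential inequality in Hansen [7] and in Matsuoka and Torrent [10], and a Fuk–Nagaev inequality in Doukhan and Lang [5].

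The work closest to ours in method is that of Cox and Kim [3]. Following Yokoyama [13] and others, they bound even moments of mixing sums in a form suited to kernel estimates. In [9] they treat the uniform strong consistency of density estimates. Such moment bounds keep track of the mixing coefficient at every lag.

Our starting point is that this precision is unnecessary here. The hypotheses of [1] force the mixing coefficients to decay faster than every power, and they leave a power of $n$ to spare in the bandwidth. Observations separated by a small power of $n$ can therefore be treated as independent in every term of a moment expansion. What remains is the count in Cantelli's proof of the strong law: a term with an isolated index vanishes, and the other terms are few. This count handles $f_n$ and $g_n$ together and accepts unbounded increments. Applied to $K'$ as well as $K$, it gives uniformity through the one-dimensional Sobolev inequality.

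The moment expansion, the covariance inequality and the Sobolev bound on a supremum are classical devices. Our contribution is to reduce the theorems of [1] to their crudest forms, each proved below in a few lines. We quote no result on mixing processes or on kernel estimates. The only outside facts are textbook stochastic calculus [8].

## 2. Main results

Let $\mathcal M_u^v=\sigma(X_s;\ u\le s\le v)$ and
$$\alpha(t)=\sup\big\{|P(F\cap G)-P(F)P(G)|:\ u\ge0,\ F\in\mathcal M_0^u,\ G\in\mathcal M_{u+t}^\infty\big\},\qquad \alpha_j=\alpha(j).$$
Throughout, $C$ is a compact subset of $E$. The assumptions are as follows.

**H1.** The process is strictly stationary and $\alpha_j\to0$.

**H2.** The density $f$ is bounded, and continuous at every point of $E$. In particular $E$ is open.

**H3.** The functions $b$ and $\sigma$ are Lipschitz on $\mathbb R$ and bounded on $E$, with $\sigma>0$. The function $b_\Delta$ is Lipschitz and bounded on $E$.

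**H4.** The density $f$ is twice differentiable in $E$.

**Remarks**

A) In [1] it is also assumed that the standardized increments are Gaussian, that the conditional standard deviation of $Y_0$ is Lipschitz and bounded, that $|t|K(t)\to0$, and, in H4, that $f''$ is bounded on $C$. We do not use these assumptions.

B) One may count lags in sampling steps and put $\alpha_j=\alpha(j\Delta)$. By the Markov property, these are the mixing coefficients of the sampled chain. Everything below holds under either convention.

The following four results are those of [1]. The step $\Delta$ is fixed except in the corollary.

**Theorem 1.** *Assume H1–H3. Suppose that there are $\xi\in\,]0,1[$, a constant $A$, and an unbounded nondecreasing sequence of integers $1\le m_n\le n/2$ such that*
$$\frac{n^{1-\xi}h_n}{m_n\ln n}\to\infty,\tag{2.1}$$
$$\frac n{m_n}\Big(\frac1{m_n}\sum_{j=1}^{m_n}\alpha_j+e\sqrt e\,\alpha_{m_n}^{2m_n/3n}\Big)<A.\tag{2.2}$$
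*Then, for each $x\in E$, $b_{\Delta,n}(x)\to b_\Delta(x)$ almost surely.*

**Theorem 2.** *If, in addition, $K$ is Lipschitz, then*
$$\sup_{x\in C}|b_{\Delta,n}(x)-b_\Delta(x)|\to0\quad a.s.$$

**Theorem 3.** *Add H4 to the hypotheses of Theorem 2, and let $K$ be even with $\int z^2K(z)\,dz<\infty$. Suppose that, for some $\xi\in\,]0,1[$,*
$$\Theta_n=\frac{m_n\ln n}{n^{1-\xi}h_n}\to0,\qquad m_n\Theta_n\to\infty,\qquad h_n^2=O(\Theta_n).$$
*Then*
$$\sup_{x\in C}|b_{\Delta,n}(x)-b_\Delta(x)|=O(\Theta_n)\quad a.s.$$

**Corollary.** *Keep the hypotheses of Theorem 1, and let $\Delta=\Delta_n\to0$ in such a way that, for some $\xi\in\,]0,1[$,*
$$\frac{n^{1-\xi}\Delta h_n}{m_n\ln n}\to\infty,\qquad\frac{n^\xi}{\Delta m_n}\to0.$$
*Then, for each $x\in E$, $b_{\Delta,n}(x)/\Delta\to b(x)$ almost surely.*

**Remark**

The corollary in [1] also requires $h_n=o(\Delta)$, which is not needed. Moreover, the proofs of Theorems 1 and 2 use (2.1) and (2.2) only through Lemma 1. Both theorems therefore remain true if these two conditions are replaced by (3.3) below.

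## 3. Preliminary results

We write $h=h_n$ and take $n$ large enough that $h\le1$. Fix $\theta\ge1$ with $\Delta\le\theta$. The letter $c$ denotes constants that may change from line to line and do not depend on $n$ or $x$.

Wherever $f_n>0$,
$$b_{\Delta,n}-b_\Delta=\frac{(g_n-\mathbb Eg_n)-b_\Delta\,(f_n-\mathbb Ef_n)+B_n}{f_n},\tag{3.1}$$
where
$$B_n(x)=\int K(z)\,[b_\Delta(x+hz)-b_\Delta(x)]\,f(x+hz)\,dz.$$
For $x\in E$, H2 and H3 bound the integrand in absolute value by $cK(z)\min(1,h|z|)$. Also $\mathbb Ef_n(x)=\int K(z)f(x+hz)\,dz$, and $\sup_{x\in C}|f(x+u)-f(x)|\to0$ as $u\to0$. Dominated convergence gives
$$\sup_C|B_n|\to0,\qquad\sup_C|\mathbb Ef_n-f|\to0.\tag{3.2}$$
It remains to control the two centered terms in (3.1).

**Lemma 1.** *Conditions (2.1) and (2.2) imply*
$$nh_n\ge n^\xi\ \text{ for large }n,\qquad\alpha(t)=O(t^{-a})\ \text{ as }t\to\infty,\text{ for every }a>0.\tag{3.3}$$

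**Proof:** For large $n$, (2.1) gives $nh_n\ge n^\xi m_n$. Hence $nh_n\ge n^\xi$ and $n/m_n\ge n^\xi$. By (2.2), $\alpha_{m_n}^{2m_n/3n}\le Am_n/n\le1/e$ for large $n$. Since $\alpha$ is nonincreasing,
$$\alpha(\theta n)\le\alpha_{m_n}\le\exp\Big(-\frac{3n}{2m_n}\Big)\le\exp(-n^\xi).\qquad\blacksquare$$

The next inequality is Davydov's [4]. We include the short proof, which follows Rio [12].

**Lemma 2.** *If $U$ is $\mathcal M_0^u$-measurable and $U'$ is $\mathcal M_{u+t}^\infty$-measurable, both in $L^4$, then*
$$|\mathrm{Cov}(U,U')|\le8\,\alpha(t)^{1/2}\,\|U\|_4\|U'\|_4.$$

**Proof:** We may assume that both norms equal $1$. By Hoeffding's identity,
$$\mathrm{Cov}(U,U')=\iint\mathrm{Cov}(\mathbf 1_{U>y},\mathbf 1_{U'>z})\,dy\,dz.$$
In absolute value the integrand is at most $\alpha(t)$. It is also at most $\min\{P(U>y),P(U\le y)\}\le y^{-4}$, and likewise at most $z^{-4}$. So it exceeds a level $\lambda<\alpha(t)$ only inside a square of area $4\lambda^{-1/2}$. Integrate over $0<\lambda<\alpha(t)$. $\blacksquare$

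Now let either $V_i=1$ for all $i$, or $V_i=Y_i/\sqrt\Delta$ for all $i$. For a bounded integrable Borel function $L$, put
$$S_n^L(x)=\sum_{i=0}^{n-1}Z_i,\qquad Z_i=L\Big(\frac{X_{i\Delta}-x}h\Big)V_i-\mathbb E\Big[L\Big(\frac{X_{i\Delta}-x}h\Big)V_i\Big].$$
In the two cases, $S_n^K/(nh)$ equals $f_n-\mathbb Ef_n$ and $(g_n-\mathbb Eg_n)/\sqrt\Delta$ respectively.

**Lemma 3.** *Assume H1–H3. For every even $p\ge2$ and every integer $m$ with $1\le m\le nh$,*
$$\mathbb E\,S_n^L(x)^p\le c\,\big[(nmh)^{p/2}+n^p\,\alpha(m\Delta)^{1/2}\big],$$
*where $c$ does not depend on $x$, $n$, $m$, $h\le1$ or $\Delta\le\theta$.*

**Proof:** By the Burkholder–Davis–Gundy inequality, an Itô integral over a time interval of length $\Delta$, with integrand bounded by $M$, has conditional $q$-th absolute moment at most $c_qM^q\Delta^{q/2}$ given the past. For each $t$ we have $X_t\in E$ a.s., and $b,\sigma$ are bounded on $E$. Hence $\mathbb E(|V_i|^q\mid X_{i\Delta})\le c$ for $1\le q\le4p$, and
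$$\mathbb E|Z_i|^q\le ch\int|L(z)|^qf(x+hz)\,dz\le ch.$$
By Hölder's inequality, any nonempty product $U$ of at most $p$ of the $Z_i$, repetitions allowed, satisfies
$$\mathbb E|U|\le ch,\qquad\mathbb EU^4\le c.\tag{3.4}$$

Expanding the power gives
$$\mathbb E\,S_n^L(x)^p\le p!\sum_{0\le i_1\le\dots\le i_p<n}\big|\mathbb E\,Z_{i_1}\cdots Z_{i_p}\big|.$$
Cut each tuple wherever $i_{k+1}-i_k>m$. This splits it into $r$ groups, with products $U_1,\dots,U_r$. Since $Z_i$ depends only on $X_{i\Delta}$ and $X_{(i+1)\Delta}$, successive groups are at least $m\Delta$ apart in time. Apply Lemma 2 to $U_1\cdots U_{j-1}$ and $U_j$ for $j=2,\dots,r$. With (3.4), this yields
$$\big|\mathbb E(U_1\cdots U_r)-\mathbb EU_1\cdots\mathbb EU_r\big|\le c\,\alpha(m\Delta)^{1/2}.$$
There are at most $n^p$ tuples, so these errors account for the second term of the bound.

The product $\mathbb EU_1\cdots\mathbb EU_r$ vanishes if some group has a single factor. Otherwise $r\le p/2$, and the product is at most $ch^r$ in absolute value. A tuple with $r$ groups is determined by the positions of the cuts, the first index of each group, and $p-r$ gaps in $\{0,\dots,m\}$. There are thus at most $2^pn^r(2m)^{p-r}$ such tuples. Since $nh/m\ge1$, the products contribute at most
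$$c\sum_{r\le p/2}m^p\Big(\frac{nh}m\Big)^r\le c\,(nmh)^{p/2}.\qquad\blacksquare$$

## 4. Proofs of theorems

Put $\rho_n=(n^{1-\xi}h)^{-1/2}$ and $T_n^L=S_n^L/(nh\rho_n)$. By Lemma 1, $\rho_n\le1$ for large $n$.

For fixed $\Delta$, take $m=\lfloor n^{\xi/2}\rfloor$ in Lemma 3. By (3.3), $m\le nh$ for large $n$, and $n^p\alpha(m\Delta)^{1/2}\to0$. Since $(nh\rho_n)^2=n^{1+\xi}h$, we obtain
$$\sup_{x\in\mathbb R}\mathbb E\,T_n^L(x)^p\le c\,n^{-\xi p/4}.\tag{4.1}$$
We fix an even $p>8/\xi$.

### 4.1 Proof of Theorem 1

By (4.1), the series $\sum_nT_n^K(x)^p$ has finite expectation, so $T_n^K(x)\to0$ a.s. Both centered terms in (3.1) therefore tend to $0$ a.s. By (3.2) with $C=\{x\}$, the numerator of (3.1) tends to $0$ and its denominator to $f(x)>0$. $\blacksquare$

### 4.2 Proof of Theorem 2

The kernel is Lipschitz and of bounded variation, so its derivative $K'$ is bounded and integrable (set $K'=0$ where it does not exist). Thus (4.1) holds for both $L=K$ and $L=K'$. The function $T_n^K$ is absolutely continuous with derivative $-h^{-1}T_n^{K'}$; for the centering term this follows from Fubini's theorem.

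Let $I\supset C$ be a compact interval of length at least $1$. On $I$, a function is at most its mean plus its total variation, so
$$\sup_I\,(T_n^K)^p\le\int_I(T_n^K)^p\,dx+\frac ph\int_I|T_n^K|^{p-1}\,|T_n^{K'}|\,dx.$$
Take expectations, and use Hölder's inequality, (4.1) and $1/h\le n$:
$$\mathbb E\sup_I\,(T_n^K)^p\le c\,n^{1-\xi p/4}.$$
The right side is summable, so $\sup_C|T_n^K|\to0$ a.s. By (3.2), $f_n\to f$ uniformly on $C$ a.s., and $\min_Cf>0$. Hence (3.1) gives
$$\sup_C|b_{\Delta,n}-b_\Delta|=o(\rho_n)+O\big(\sup_C|B_n|\big)\quad a.s.\tag{4.2}$$
This tends to $0$ by (3.2). $\blacksquare$

### 4.3 Proof of Theorem 3

The condition $\Theta_n\to0$ is (2.1) for the $\xi$ of Theorem 3, so (4.2) holds with that $\xi$. Since
$$\frac{\rho_n^2}{\Theta_n^2}=\frac1{m_n\Theta_n\ln n}\to0,$$
it suffices to show that $\sup_C|B_n|=O(h^2)$. The Lipschitz property of $b_\Delta$, which is what [1] uses at this step, gives only $O(h)$. We therefore check first that $b_\Delta$ is of class $C^2$.

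Write $P_s\varphi(x)=\mathbb E\varphi(X_s^x)$. The equation for $X^x$ and the standard Gronwall estimate for Lipschitz coefficients give
$$b_\Delta=\int_0^\Delta P_sb\,ds,\qquad\mathbb E|X_s^x-X_s^y|\le c\,|x-y|\quad(s\le\theta).\tag{4.3}$$
So $\psi=P_\Delta b-b$ is Lipschitz, and the semigroup property gives $P_tb_\Delta-b_\Delta=\int_0^tP_s\psi\,ds$. By the Markov property, $b_\Delta(X_t^x)-\int_0^t\psi(X_s^x)\,ds$ is a martingale.

On a compact interval $J$, let $v$ be the $C^2$ solution of
$$\tfrac12\sigma^2v''+bv'=\psi$$
that agrees with $b_\Delta$ at both endpoints. It exists because this is a first-order linear equation for $v'$ with continuous coefficients, and the homogeneous equation is solved by the constants and by a strictly increasing function.

For $x\in J$, let $\tau$ be the first time $X^x$ reaches an endpoint. It is a.s. finite: Itô's formula, applied to a solution of the same equation with right side $1$, bounds $\mathbb E(t\wedge\tau)$ uniformly in $t$. Itô's formula for $v$ shows that $(b_\Delta-v)(X^x_{t\wedge\tau})$ is a bounded martingale, and its limit is $0$. Thus $b_\Delta=v$ on $J$, and $b_\Delta\in C^2(\mathbb R)$.

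By H4, $f$ is $C^1$ on the open set $E$. So for some $\delta>0$, uniformly in $x\in C$ and $|u|\le\delta$,
$$[b_\Delta(x+u)-b_\Delta(x)]\,f(x+u)=b_\Delta'(x)f(x)\,u+O(u^2).$$
This also holds for $|u|>\delta$, since the left side and the linear term are both $O(|u|)$. Put $u=hz$ and integrate against $K$. The linear term vanishes because $K$ is even, which leaves $\sup_C|B_n|=O(h^2)$. $\blacksquare$

### 4.4 Proof of the corollary

For large $n$, the hypotheses give
$$\frac{m_n}{nh\Delta}\le n^{-\xi},\qquad m_n\Delta\ge n^\xi.$$
Hence $m_n\le nh$, and $n^p\alpha(m_n\Delta)^{1/2}\to0$ by Lemma 1. Lemma 3 with $m=m_n$ gives
$$\mathbb E\Big(\frac{S_n^K(x)}{nh\sqrt\Delta}\Big)^p\le c\Big(\frac{m_n}{nh\Delta}\Big)^{p/2}\le c\,n^{-\xi p/2},$$
which is summable for large $p$. So $(g_n-\mathbb Eg_n)(x)/\Delta\to0$ and $(f_n-\mathbb Ef_n)(x)\to0$ a.s. In particular $f_n(x)\to f(x)$ a.s.

By (4.3), the functions $b_\Delta/\Delta$ are Lipschitz uniformly in $\Delta\le\theta$, and converge pointwise to $b$ as $\Delta\to0$. They are also uniformly bounded on $E$: we have $|b_\Delta(X_0)|\le\Delta\sup_E|b|$ a.s., and this bound extends to all of $E$ by continuity. Therefore
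$$\frac{|B_n(x)|}\Delta\le c\int K(z)\min(1,h|z|)\,dz\to0.$$
Dividing (3.1) by $\Delta$ gives $(b_{\Delta,n}(x)-b_\Delta(x))/\Delta\to0$ a.s., and hence $b_{\Delta,n}(x)/\Delta\to b(x)$ a.s. $\blacksquare$
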